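# Tight Learning-Rate and Regret Limits of Windowed Online Gradient Descent for Simple RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed Online Gradient Descent (WOGD) trains a contractive simple recurrent neural network by taking one projected gradient step per round on the average of the last $w$ losses. We determine, up to absolute constants, its largest safe constant learning rate and its best worst-case local regret for long windows. We consider tanh networks with squared loss, zero initial state, $n\ge2$ units, $m\ge2$ bounded inputs, and weight matrices of spectral norm at most $\lambda=1-\varepsilon\in[0.9,1)$. Let $H=\min\{\sqrt n,(3n\sqrt m)^{1/3},\sqrt m/\varepsilon\}$ and $\Lambda=\sqrt n(H^2+m)\varepsilon^{-5/2}$. For a learning rate $\eta\le1/(4\Lambda)$, all large $w$, and $T\ge5w$ rounds, the worst-case local regret is $\Theta(\sqrt nHT/(\eta w))$. Once $\eta$ exceeds an absolute multiple of $1/\Lambda$, it is at least $cT$, with $c>0$ independent of the window. Optimally tuned WOGD therefore has regret $\Theta(\sqrt nH\Lambda T/w)$ as $w\to\infty$. The worst case is over data, initial weights and output weights, as in the original analysis. For $n=O(m)$, the regret lower bounds also hold when the output layer is learned.

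## I. Introduction

### A. Preliminaries

Vural et al. [1] introduced WOGD to train simple recurrent neural networks (SRNNs) online. Their analysis has two steps. They first bound the curvature of the loss by
$$\beta=4\sqrt n\max\{n,m\}(1-\lambda)^{-3}.$$
They then state that every learning rate $\eta\le1/\beta$ gives local regret at most $16\sqrt n\,(T/w+1)/\eta$.

This guarantee improves as $\eta$ grows, so its strength depends on how large $\eta$ may be. In the experiments of [1], the observed curvature is four to five orders of magnitude below $\beta$, and the learning rates used are far above $1/\beta$. This raises two questions. How much larger can the learning rate be made by a better analysis? What regret does the best learning rate give? We answer both, with the exact dependence on the width, the input dimension and the contraction margin.

### B. Prior Art and Comparison

The cubic curvature bound goes back to Miller and Hardt [3, Lemma 3]. Related upper bounds are known for noncontractive recurrences [4] and for deep compositions [5]. These arguments add the contributions of successive steps by the triangle inequality. We show that for tanh the leading contributions add in squares, and we give matching examples. The growth of sensitivity with memory is also studied in [6], mainly for linear recurrences.

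Local regret is due to Hazan, Singh and Zhang [2]. For general smooth losses, they obtain the optimal order $T/w^2$ with many gradient steps per round, and order $T/w$ with one step. Guan, Zhou and Liang [7] prove a lower bound that separates single-loop from double-loop methods. These lower bounds choose the losses freely from a smoothness class. They do not show that an SRNN can generate the hard losses, or how the difficulty depends on the network. Our lower bounds use actual input and target sequences.

Period-two orbits of gradient descent are known for several offline objectives [8], [9]. However, a point of high curvature does not by itself make a learning rate unsafe, since the iterates may move to a flatter region [10]. Our constructions use the spectral constraints of WOGD to prevent this escape.

We borrow three ideas: the telescoping argument of [2], the normal form of a period-doubling bifurcation [11], and the critical scaling of the Curie–Weiss equation $y=\tanh(\lambda y+s)$ [12].

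### C. Contributions

Under the assumptions of Section II, we prove the following.

- We determine all three smoothness constants of [1] up to absolute factors (Theorem 1).
- We determine the worst-case regret for $\eta\le1/(4\Lambda)$ and long windows (Theorems 2 and 3). This also shows that the width dependence stated in [1, Theorem 2] needs a correction.
- For every $\eta$ above an absolute multiple of $1/\Lambda$ and every long window, we construct data on which WOGD oscillates forever (Theorem 4).
- We obtain the order of the long-window regret under the best constant learning rate (Corollary 1).

The regret lower bounds concern WOGD. They are not claimed for other training algorithms.

### D. Organization of the Paper

Section II fixes the model, and Section III states the results. Section IV evaluates them at the network sizes used in [1], and Section V concludes. The appendices contain the proofs.

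## II. Model and Problem Definition

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The network is
$$h_t=\tanh(Wh_{t-1}+Ux_t),\qquad h_0=0,\qquad \hat d_t=\vartheta_t^Th_t, \tag{1}$$
with $W\in\mathbb R^{n\times n}$ and $U\in\mathbb R^{n\times m}$. Throughout,
$$n,m\ge2,\qquad \lambda\in[0.9,1),\qquad \varepsilon=1-\lambda .$$
The hidden weights are $p=(\theta,\mu)=(\mathrm{vec}\,W,\mathrm{vec}\,U)$. They lie in $\mathcal K=\{p:\|W\|\le\lambda,\ \|U\|\le\lambda\}$.

As in the game of [1], a *data sequence* consists of inputs $x_t\in[-1,1]^m$, targets $|d_t|\le\sqrt n$, and output weights $\|\vartheta_t\|\le1$. Let $h_t(p)$ be the result of running (1) from time zero with the weights $p$. Define
$$\ell_t(p)=\tfrac12\big(d_t-\vartheta_t^Th_t(p)\big)^2,\qquad L_{t,w}=\frac1w\sum_{i=0}^{w-1}\ell_{t-i},$$
with $\ell_t=0$ for $t\le0$. The WOGD update and its local regret are
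$$p_{t+1}=\Pi_{\mathcal K}\big[p_t-\eta\nabla L_{t,w}(p_t)\big],\qquad R_w(T)=\frac1{\eta^2}\sum_{t=1}^T\|p_{t+1}-p_t\|^2. \tag{2}$$
This is the sum of squared projected gradients used in [1]. The Euclidean projection $\Pi_{\mathcal K}$ clips the singular values of each matrix at $\lambda$ [13, Proposition 9].

Algorithm 1 of [1] also trains $\vartheta_t$ by projected gradient steps on the unit ball. We say that an example *holds with a learned output layer* if $\vartheta_t$ is constant and that update leaves it unchanged.

Our bounds are expressed through
$$H=\min\Big\{\sqrt n,\ (3n\sqrt m)^{1/3},\ \frac{\sqrt m}{\varepsilon}\Big\},\qquad \Lambda=\frac{\sqrt n\,(H^2+m)}{\varepsilon^{5/2}}. \tag{3}$$
Note that $1\le H\le\sqrt n$.

## III. Limits of the Algorithm

We first find the curvature of the losses. We then treat small and large learning rates in turn.

### A. Smoothness Properties

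**Lemma 1.** *For every $p\in\mathcal K$, every input sequence and every $t$, we have $\|h_t(p)\|\le H$.*

*Proof:* Given in Appendix C.

Let $\beta_\theta$, $\beta_\mu$ and $\beta_{\theta\mu}$ be the suprema of the norms of the corresponding blocks of $\nabla^2L_{t,w}(p)$. The suprema are over $t$, $p\in\mathcal K$ and all data sequences.

**Theorem 1.** *Let $S=\sqrt n\,\varepsilon^{-5/2}$. For every $w$,*
$$\tfrac1{18}SH^2\le\beta_\theta\le4SH^2,\qquad \tfrac12Sm\le\beta_\mu\le4Sm,\qquad \tfrac16SH\sqrt m\le\beta_{\theta\mu}\le4SH\sqrt m .$$
*Moreover, $\|\nabla^2L_{t,w}\|\le4\Lambda$ on $\mathcal K$.*

*Proof:* Given in Appendix D.

**Remark 1.** The bounds of [1, Theorem 1] thus remain true with the exponent $3$ replaced by $5/2$, and with no smaller exponent. In [1], the worst case is attributed to saturation. In our example, the unit responsible for the curvature has state $\sqrt{\varepsilon/5}$, which is in the nearly linear range of tanh.

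### B. Regret for Small Learning Rates

**Theorem 2.** *If $\eta\le1/(4\Lambda)$, then for every $p_1\in\mathcal K$, every data sequence and all $w,T$,*
$$R_w(T)\le\frac{7\sqrt nH}{\eta}\,\frac Tw .$$

*Proof:* Given in Appendix E.

The matching example switches between a constant signal and a sign-alternating signal. After each switch, the recurrent weight stays at its old optimum until the new signal fills half of the window. It then has to cross a region where the gradient is large.

**Theorem 3.** *For every $\eta>0$ there is $w_0=w_0(n,m,\lambda,\eta)$ with the following property. For each $w\ge w_0$, some data sequence makes WOGD, started at $p_1=0$, satisfy*
$$R_w(T)\ge\frac1{20000}\min\Big\{\frac{\sqrt nH}{\eta},\frac{\varepsilon^2}{\eta^2}\Big\}\frac Tw\qquad\text{for all }T\ge4w .$$
*This holds with a learned output layer.*

*Proof:* Given in Appendix F.

**Remark 2.** For $\eta\le1/(4\Lambda)$, the minimum is its first term, so Theorems 2 and 3 match. Since $H=\sqrt n$ when $n=m$, the bound $16\sqrt n(T/w+1)/\eta$ of [1, Theorem 2] fails for sufficiently large networks. Its proof takes the loss to be at most $\sqrt n$, whereas the loss can vary by order $n$. The qualitative conclusion of [1] stands, since Theorem 2 covers all learning rates allowed there.

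### C. Main Result

Larger learning rates would improve Theorem 2 if its proof could be extended to them. The next theorem rules this out beyond a constant factor.

**Theorem 4.** *There is an absolute constant $C\ge1$ such that the following holds. Suppose that*
$$\text{(a)}\quad \eta\ge\frac{5\,\varepsilon^{5/2}}{\sqrt n\,(m-1)}\qquad\text{or}\qquad\text{(b)}\quad\eta\ge\frac C\Lambda .$$
*Then there are $p_1\in\mathcal K$, $c>0$ and $w_0$, depending only on $(n,m,\lambda,\eta)$, such that for each $w\ge w_0$ some data sequence gives*
$$R_w(T)\ge cT\qquad\text{for all }T\ge5w .$$
*In case (a), this holds with a learned output layer.*

*Proof:* Given in Appendix G.

To compare learning rates, define the long-window regret coefficient
$$\mathcal R(\eta)=\limsup_{w\to\infty}\ \sup_{T\ge5w}\ \sup_{p_1,\ \text{data}}\ \frac wT\,R_w(T).$$

**Corollary 1.** *With absolute implied constants,*
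$$\inf_{\eta>0}\mathcal R(\eta)=\Theta\big(\sqrt nH\Lambda\big)=\Theta\Big(\frac{nH(H^2+m)}{(1-\lambda)^{5/2}}\Big).$$
*The learning rate $\eta=1/(4\Lambda)$ attains this order.*

*Proof:* Theorem 2 gives $\mathcal R(1/(4\Lambda))\le28\sqrt nH\Lambda$. If $\eta\ge C/\Lambda$, Theorem 4 gives $\mathcal R(\eta)=\infty$. If $\eta<C/\Lambda$, then $\varepsilon^2/\eta\ge\sqrt nH/C$, and Theorem 3 gives $\mathcal R(\eta)\ge\sqrt nH\Lambda/(20000\,C^2)$. ∎

**Remark 3.** The three terms of $H$ give three width regimes. The entries below are orders of magnitude.

| Width | Largest safe learning rate | Best regret coefficient |
|---|---|---|
| $n\le m$ | $\varepsilon^{5/2}n^{-1/2}m^{-1}$ | $n^{3/2}m\,\varepsilon^{-5/2}$ |
| $m\le n\le m\varepsilon^{-3}$ | $\varepsilon^{5/2}n^{-7/6}m^{-1/3}$ | $n^2m^{1/2}\varepsilon^{-5/2}$ |
| $n\ge m\varepsilon^{-3}$ | $\varepsilon^{9/2}n^{-1/2}m^{-1}$ | $n\,m^{3/2}\varepsilon^{-11/2}$ |

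For $n=O(m)$, case (a) of Theorem 4 already has the right order. For wider networks, our matching construction uses the freedom to choose $\vartheta_t$ in the game of [1].

## IV. Numerical Illustration

The table evaluates Theorem 2 and Theorem 4(a) at the four regression settings of [1], where $\lambda=0.95$. It involves no simulation.

| Dataset | $(n,m)$ | Safe up to | Unsafe from | Used in [1] |
|---|---|---|---|---|
| puma8nh | $(10,9)$ | $2.3\times10^{-6}$ | $1.2\times10^{-4}$ | $0.03$ |
| puma32fm | $(10,33)$ | $1.0\times10^{-6}$ | $2.8\times10^{-5}$ | $0.08$ |
| kinematic | $(15,9)$ | $1.5\times10^{-6}$ | $9.1\times10^{-5}$ | $0.075$ |
| elevators | $(15,19)$ | $1.0\times10^{-6}$ | $4.1\times10^{-5}$ | $0.04$ |

Each rate used in [1] is at least 250 times an unsafe rate. This does not conflict with those experiments, which use particular datasets and a modified implementation. It shows that a long-window guarantee for (2) at such rates needs assumptions on the data or the initialization.

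## V. Conclusion

For contractive tanh SRNNs, we have determined up to absolute constants the curvature of the loss, the largest safe constant learning rate of WOGD, and its best long-window local regret. We have not quantified the minimal window $w_0$ or the constant $C$. It remains open whether Theorem 4(b) holds with a learned output layer when $n\gg m$, and how much adaptive learning rates can gain.

## Appendix A: Preliminaries for the Proofs

*Reduced networks.* Let the columns of $E$ be normalized indicator vectors of disjoint groups of hidden units, and let $E'$ have orthonormal columns. Suppose that all $x_t$ lie in the range of $E'$, all $\vartheta_t$ lie in the range of $E$, and
$$W=E\mathsf WE^T,\qquad U=E\mathsf UE'^T .$$
Then the states and the backpropagated vectors lie in the range of $E$. Hence the gradients have the same form as $W$ and $U$, and clipping singular values preserves this form. The parametrization is isometric, so WOGD acts on $(\mathsf W,\mathsf U)$ by (2). In these coordinates, a group of $k$ units has the activation $v\mapsto\sqrt k\tanh(v/\sqrt k)$.

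*Regimes.* A *regime* is a triple $(x,d,\vartheta)$ held constant over several rounds. Its equilibrium $h_\infty(p)$ is the unique solution of $h=\tanh(Wh+Ux)$, which is smooth in $p$ for $\|W\|<1$. Its *equilibrium loss* is $\frac12(d-\vartheta^Th_\infty(p))^2$.

*A single unit.* Let $Y(s)$ solve $Y=\tanh(\lambda Y+s)$. We call $s$ the *drive* and put $G(s)=\frac12(\sqrt n-Y(s))^2$. Implicit differentiation gives
$$Y'=\frac{1-Y^2}{\varepsilon+\lambda Y^2},\qquad Y''=-\frac{2Y(1-Y^2)}{(\varepsilon+\lambda Y^2)^3}. \tag{4}$$
Thus $0<Y'\le1/\varepsilon$, $G'<0$, and $Y$ is concave on $[0,\infty)$. Let $y_0=\sqrt{\varepsilon/5}$, and define $s_0$ by $Y(s_0)=y_0$. We repeatedly use
$$y+\frac{y^3}3\le\operatorname{artanh}y\le y+\frac{y^3}{3(1-y^2)},\qquad 0\le y<1. \tag{5}$$

## Appendix B: Auxiliary Propositions

**Proposition 1.**

1. *We have $s_0\le1.2\,\varepsilon y_0<0.02$ and $G''(s_0)\ge\frac12\sqrt n\,\varepsilon^{-5/2}$.*
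2. *If $k\ge n/2$ and $q\ge\sqrt m/2$, then $Z:=\sqrt k\,Y(q/\sqrt k)\ge H/3$.*

*Proof:* 1) The bound on $s_0=\operatorname{artanh}y_0-\lambda y_0$ follows from (5). Write $G''=(Y'^2+YY'')-\sqrt nY''$. By (4), the bracket is nonnegative at $s_0$, because $(1-y_0^2)(\varepsilon+\lambda y_0^2)\ge0.98\varepsilon\ge2y_0^2$. Also,
$$-Y''(s_0)\ge\frac{2\cdot0.98}{\sqrt5\,(1.2)^3}\,\varepsilon^{-5/2}\ge\tfrac12\varepsilon^{-5/2}.$$

2) If $Y(q/\sqrt k)\ge1/2$, then $Z\ge\sqrt{n/8}\ge H/3$. Otherwise, (5) gives $q\le\varepsilon Z+8Z^3/(9n)$. For $Z<H/3$, the right side is less than $(\frac13+\frac8{81})\sqrt m<q$, a contradiction. ∎

**Proposition 2.** *If the last $j$ inputs up to time $t$ equal $x$, then*
$$\|h_t-h_\infty\|_{C^2(\mathcal K)}\le C'(1+j)^2\lambda^j,$$
*where $C'$ depends only on $(n,m,\lambda)$.*

*Proof:* Differentiating (1) once or twice gives a linear recursion whose matrix has norm at most $\lambda$. Its coefficients are smooth functions of the lower-order derivatives. Hence the first two derivatives of $h_t$ are uniformly bounded. The derivatives of $h_\infty$ satisfy the stationary versions of these recursions.

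Let $e_j^{(i)}$ be the norm of the difference of the $i$th derivatives after $j$ constant inputs. Subtracting the recursions gives
$$e_j^{(i)}\le\lambda e_{j-1}^{(i)}+C''\sum_{l<i}e_{j-1}^{(l)},\qquad i=0,1,2 .$$
By induction on $i$, $e_j^{(i)}=O((1+j)^i\lambda^j)$. ∎

These errors are summable. Replacing the losses by the equilibrium loss over any stretch of one regime therefore changes their sum by $O(1)$ in $C^2(\mathcal K)$.

The next proposition turns a local bifurcation into linear regret. Take a reduced network with $\mathsf W\in\mathbb R^{j\times j}$ and $\mathsf U\in\mathbb R^{j\times2}$, where $j\in\{1,2\}$. Let $p_*$ be the point where both matrices have diagonal entries $\lambda$ and all other entries zero. Let $\mathcal M$ be the $j$-dimensional manifold on which all their singular values equal $\lambda$. Parametrize it smoothly near $p_*$ as $p(\zeta)$, with $p(0)=p_*$.

Take two regimes with target $\sqrt n$ and equilibrium losses $\ell_\pm$, and let $\bar L=(\ell_++\ell_-)/2$. Let $\Psi(\zeta,g)$ be the coordinates of the point obtained from $p(\zeta)-g$ by setting all singular values to $\lambda$. This operation is smooth on matrices of full row rank. Define
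$$\Phi_\gamma(\zeta)=\Psi\big(\zeta,\gamma\nabla\bar L(p(\zeta))\big).$$

**Proposition 3.** *Assume the following.*

- **(C1)** *At $p_*$, the matrices $-\nabla_{\mathsf W}\bar L$ and $-\nabla_{\mathsf U}\bar L$ are diagonal with positive diagonal entries.*
- **(C2)** *The map $\Phi_\gamma$ is odd, and $D\Phi_\gamma(0)=I-P_\gamma A$. Here $A\succ0$, $P_\gamma$ is diagonal, $P_0=0$, and $\partial_\gamma P_\gamma\succ0$.*
- **(C3)** *For some $\eta_0$, the smallest eigenvalue of $D\Phi_{\eta_0}(0)$ is $-1$ and is simple. Its right and left eigenvectors $e,e_*$, normalized by $e_*^Te=1$, satisfy $e_*^T\Phi_{\eta_0}(ae)=-a+c_3a^3+O(a^5)$ with $c_3>0$.*
- **(C4)** *At $g=\eta_0\nabla\bar L(p_*)$, the derivative of $e_*^T\Psi(0,g)$ in the direction $\nabla\ell_+(p_*)$ is nonzero.*

*Then, for every $\eta>\eta_0$ and every neighborhood of $p_*$, there are $c>0$ and $w_0$ with the following property. For each $w\ge w_0$, some data sequence keeps WOGD, started at $p_*$, in that neighborhood and gives $R_w(T)\ge cT$ for all $T\ge5w$.*

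*The data use only the two regimes and an idle regime, which is the $+$ regime with input zero. At most one target is changed, from $\sqrt n$ to $1$.*

*Proof:*

*Step 1: Trapping sets.* Let $(a_1,a_2)$ be eigencoordinates of $D\Phi_{\eta_0}(0)$, with eigenvalues $-1$ and $\nu\in(-1,1)$. For $j=1$, omit $a_2$ throughout. Since $e_*=Ae/(e^TAe)$, condition (C2) gives
$$\kappa:=-e_*^T\,\partial_\gamma D\Phi_\gamma(0)\big|_{\gamma=\eta_0}\,e>0 .$$
For small $r>0$, put
$$\eta_1=\eta_0+\frac{c_3r^2}{2\kappa}\le\eta,\qquad B=\{|a_1|\le r,\ |a_2|\le r^2\}.$$
Let $\gamma=\eta_0+\iota(\eta_1-\eta_0)$ with $|\iota|\le1$. Since $\Phi_\gamma$ is odd, Taylor's theorem on $B$ gives
$$\begin{aligned}a_1'&=-\big(1+\tfrac12\iota c_3r^2\big)a_1+c_3a_1^3+O(r^4|a_1|+r^2|a_2|),\\ a_2'&=\nu a_2+O(r^2|a_1|+r^2|a_2|).\end{aligned} \tag{6}$$
The function $a\mapsto(1+\frac12\iota c_3r^2)a-c_3a^3$ increases on $[0,r]$. Its value at $r$ is at most $r-c_3r^3/2$. For $\iota=1$, its value at $r/3$ exceeds $r/3+c_3r^3/8$. Hence, for small $r$:

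- (i) Every such $\Phi_\gamma$ maps $B$ into its interior.
- (ii) $\Phi_{\eta_1}$ maps each of the sets $B^\pm=B\cap\{\pm a_1\ge r/3\}$ into the interior of the other.
- (iii) The only two-sided orbit of $\Phi_{\eta_1}$ in $B^0=B\cap\{|a_1|\le r/3\}$ is the zero orbit.

For (iii), let $\bar a_i$ be the supremum of $|a_i|$ along such an orbit. By (6), $\bar a_2=O(r^2\bar a_1)$ and $\bar a_1\ge(1+c_3r^2/3)\bar a_1-O(r^2\bar a_2)$. Thus both suprema vanish.

Fix $r$ so small that (C4) also holds at $\eta_1$, for the left eigenvector of the smallest eigenvalue of $J=D\Phi_{\eta_1}(0)$. That eigenvalue is below $-1$, and the other lies in $(-1,1)$. From now on, $o(1)$ refers to $w\to\infty$.

*Step 2: The data.* Repeat a block of length $N=\lceil w^{1/5}\rceil$. It has $\lfloor N\eta_1/(2\eta)\rfloor$ consecutive rounds of each of the two regimes, followed by idle rounds. The idle equilibrium loss is constant. By Proposition 2,
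$$\eta\nabla L_{t,w}=\gamma_t\big(\nabla\bar L+o(1)\big),\qquad\gamma_t=\eta_1\min\{1,t/w\}. \tag{7}$$
The error is $O(1/N+N/\min\{t,w\})$ in $C^1$. It is therefore $o(1)$ uniformly for $t\ge t_1=\lceil w^{2/5}\rceil$. Changing one target after time $w$ does not affect (7).

*Step 3: Filling the window.* Let $M$ be either reduced matrix and $g$ the corresponding gradient block. By (C1), if $(M,g)$ is close to its value for $\bar L$ at $p_*$, then
$$(M-\gamma g)(M-\gamma g)^T\succeq MM^T+c'\gamma I \tag{8}$$
for a fixed $c'>0$ and all $\gamma>0$.

The total displacement up to time $t\le w$ is $O(t^2/w)$. It is $o(1)$ at $t_2=\lceil w^{9/20}\rceil$. At time $t_1$, the squared singular values are at least $\lambda^2-O(t_1^2/w)$, while $\sum_{t_1\le t<t_2}\gamma_t$ has the larger order $t_2^2/w$. By (8), $p_{t_2}\in\mathcal M$. The iterates then stay on $\mathcal M$ as long as they are near $p_*$, and they satisfy $\zeta_{t+1}=\Psi(\zeta_t,\eta\nabla L_{t,w}(p_t))$.

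The matrix $I-P_\gamma A$ is self-adjoint for the norm $\|\zeta\|_A=(\zeta^TA\zeta)^{1/2}$. For $\gamma\le2\eta_0-\eta_1$, conditions (C2) and (C3) bound its norm by $1-2c''\gamma$ for some $c''>0$. Since $\Phi_0$ is the identity, the nonlinear part of $\Phi_\gamma$ is $O(\gamma\|\zeta\|^2)$. In this range of $\gamma_t$ and near zero,
$$\|\zeta_{t+1}\|_A\le(1-c''\gamma_t)\|\zeta_t\|_A+o(1)\,\gamma_t .$$
Thus $\zeta_t=o(1)$ until $\gamma_t$ exceeds $2\eta_0-\eta_1$. After that, (i) and (7) keep $\zeta_t$ in $B$ forever.

*Step 4: Starting the oscillation.* Let $t_0\in[2w,2w+N]$ be the last round of a stretch of the $+$ regime. Form a second data sequence by setting $d_{t_0}=1$, and call its trajectory $\tilde\zeta_t$. We claim that, for large $w$, one of the two trajectories visits $B^+\cup B^-$ during $[w,4w]$.

Suppose this fails along a sequence $w\to\infty$. Then both trajectories tend to zero uniformly on $[t_0,t_0+w]$. Otherwise, a limit of time shifts would be a nonzero two-sided orbit in $B^0$, contrary to (iii).

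For $t_0\le t<t_0+w$, the changed target adds $(\sqrt n-1)\nabla\hat d_{t_0}/w$ to the window gradient. By Proposition 2, $\nabla\hat d_{t_0}(p_*)$ tends to a nonzero multiple of $\nabla\ell_+(p_*)$. Hence $D_t=w(\tilde\zeta_t-\zeta_t)$ satisfies
$$D_{t_0}=0,\qquad D_{t+1}=(J+o(1))D_t+\chi+o(1),$$
uniformly on this interval. By (C4), the fixed vector $\chi$ has a nonzero component along the unstable eigenvector of $J$.

Put $\hat D_t=D_t-(I-J)^{-1}\chi$, so that $\hat D_{t+1}=J\hat D_t+o(1)(1+\|\hat D_t\|)$. Let $\hat D^u$ and $\hat D^s$ be the unstable and stable components. Choose fixed $c_1,C_1>0$ such that the set
$$\{|\hat D^u|\ge c_1,\ |\hat D^s|\le C_1|\hat D^u|\}$$
contains $\hat D_{t_0}$. For large $w$, this set is invariant, and $|\hat D^u_t|$ grows by a fixed factor larger than one in each round. After $w$ rounds, this contradicts $D_t=O(w)$. The claim follows.

By (ii) and (7), the trajectory given by the claim alternates between $B^+$ and $B^-$ for all $t\ge4w$. These sets are at a positive distance that does not depend on $w$. The conclusion follows from (2). ∎

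## Appendix C: Proof of Lemma 1

Let $v_t=Wh_{t-1}+Ux_t$. By (5) and the Cauchy–Schwarz inequality,
$$\|h_t\|\|v_t\|\ge\sum_ih_{t,i}\operatorname{artanh}h_{t,i}\ge\|h_t\|^2+\frac{\|h_t\|^4}{3n}.$$
Also, $\|v_t\|\le\lambda\|h_{t-1}\|+\sqrt m$. Since $h_0=0$, the number $R=\sup_t\|h_t\|\le\sqrt n$ satisfies $\varepsilon R+R^3/(3n)\le\sqrt m$. Hence $R\le H$. ∎

## Appendix D: Proof of Theorem 1

*Upper bounds.* Take two directions $(W_i,U_i)$, $i=1,2$, with directional derivatives $\partial_i$. Put $F_i=H\|W_i\|+\sqrt m\|U_i\|$. By Lemma 1,
$$\|\partial_ih_t\|\le\|\partial_iv_t\|\le\lambda\|\partial_ih_{t-1}\|+F_i,$$
so both $\|\partial_ih_t\|$ and $\|\partial_iv_t\|$ are at most $F_i/\varepsilon$. With $\odot$ denoting the entrywise product,
$$\partial_1\partial_2h_t=\tanh'(v_t)\odot\big(W\partial_1\partial_2h_{t-1}+W_1\partial_2h_{t-1}+W_2\partial_1h_{t-1}\big)+\tanh''(v_t)\odot\partial_1v_t\odot\partial_2v_t .$$
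The improvement over the cubic bound comes from the scalar inequality
$$\tanh'(v)^2+\tfrac12\tanh''(v)^2=(1-y^2)^2(1+2y^2)\le1,\qquad y=\tanh v .$$
By Cauchy–Schwarz, it implies $(\tanh'(v)a+\tanh''(v)b)^2\le a^2+2b^2$. We apply this in each coordinate and use $\|W_i\|\le F_i$. For $q_t=\|\partial_1\partial_2h_t\|$, this gives
$$q_t^2\le(\lambda q_{t-1}+A_1)^2+A_2^2,\qquad A_1=\frac{2F_1F_2}{\varepsilon},\qquad A_2=\frac{\sqrt2F_1F_2}{\varepsilon^2}.$$
Let $\bar q=A_2/\sqrt{1-\lambda^2}$. If $q_{t-1}\le\bar q+A_1/\varepsilon$, then
$$q_t\le\sqrt{(\lambda\bar q+A_1/\varepsilon)^2+A_2^2}\le\bar q+A_1/\varepsilon .$$
So this bound holds for all $t$. Since $|\hat d_t-d_t|\le2\sqrt n$,
$$|\partial_1\partial_2\ell_t|\le\frac{F_1F_2}{\varepsilon^2}+2\sqrt n\,q_t\le\Big(2\sqrt{\tfrac2{1+\lambda}}+5\sqrt\varepsilon\Big)SF_1F_2\le4SF_1F_2 .$$
Averaging over the window gives the three upper bounds. For unit directions in $p$, we have $F_i\le\sqrt{H^2+m}$, which gives $4\Lambda$.

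*Lower bounds.* Let $k=n-1$. Use the regime $(\mathbf 1_m,\sqrt n,e_1)$ at
$$W=\lambda I,\qquad U=\frac1{\sqrt m}\begin{pmatrix}s_0/\sqrt m\\ \mathbf 1_k/(2\sqrt k)\end{pmatrix}\mathbf 1_m^T .$$
Here $\|U\|<\lambda$. By Proposition 1, the equilibrium of the last $k$ units has norm $Z\ge H/3$.

Move $W$ by $a$ in the unit direction $e_1(0,\mathbf 1_k^T)/\sqrt k$, and move $U$ by $b$ in the unit direction $e_1\mathbf 1_m^T/\sqrt m$. Only the first unit is affected, and the equilibrium loss becomes $G(s_0+aZ+b\sqrt m)$. Its second derivatives at zero are $G''(s_0)$ times $Z^2$, $m$ and $Z\sqrt m$. Letting $t\to\infty$ and using Propositions 1 and 2 gives the three lower bounds. ∎

## Appendix E: Proof of Theorem 2

We follow the telescoping argument of [2]. Subtract $d_t^2/2$ from $\ell_t$ for each $t\ge1$. This changes no gradient. By Lemma 1, all losses now take values in $[-\sqrt nH,\frac32\sqrt nH]$.

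The projection gives $\langle\nabla L_{t,w}(p_t),p_{t+1}-p_t\rangle\le-\|p_{t+1}-p_t\|^2/\eta$. With Theorem 1 and $4\Lambda\eta\le1$, this yields
$$\frac{\|p_{t+1}-p_t\|^2}{2\eta}\le L_{t,w}(p_t)-L_{t,w}(p_{t+1}).$$
Summing and using $L_{0,w}=0$, we obtain
$$\frac\eta2R_w(T)\le\sum_{t=1}^T\frac{\ell_t(p_t)-\ell_{t-w}(p_t)}w-L_{T,w}(p_{T+1})\le\frac72\sqrt nH\,\frac Tw .\qquad∎$$

## Appendix F: Proof of Theorem 3

*The data.* Use the reduced network with $E=\mathbf 1_n/\sqrt n$ and $E'=\mathbf 1_m/\sqrt m$. Its weights are scalars $\omega,u\in[-\lambda,\lambda]$. Let $q=\min\{\sqrt{m/n},1/100\}$, and set
$$x_t=\varsigma_tq\sqrt n\,E',\qquad d_t=\varsigma_t\sqrt n,\qquad\vartheta_t=E .$$
Divide time into phases of length $2w$. In odd-numbered phases, $\varsigma_t=1$. In even-numbered phases, $\varsigma_t=(-1)^t$. Every unit has the state $y_t=\tanh(\omega y_{t-1}+uq\varsigma_t)$, and $\ell_t=\frac n2(\varsigma_t-y_t)^2$.

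Let $g(\omega,u)$ be the equilibrium loss for $\varsigma_t=1$. The substitution $y_t\mapsto(-1)^ty_t$ exchanges the two types of phase and replaces $\omega$ by $-\omega$. By Proposition 2, for $t\ge w$,
$$L_{t,w}=\alpha_t\,g(\omega,u)+(1-\alpha_t)\,g(-\omega,u)+O(1/w)\quad\text{in }C^1, \tag{9}$$
where $\alpha_t$ is the fraction of the window in odd-numbered phases. Since $\partial_ug<0$ on the whole square, for large $w$ the weight $u$ reaches $\lambda$ by time $w+O(1)$ and stays there.

*The gradient in $\omega$.* Put $s=\lambda q$, and let $y(\omega)>0$ solve $\operatorname{artanh}y-\omega y=s$. This function increases in $\omega$, and $y\le1/3$ by (5). We have
$$f(\omega):=-\partial_\omega g(\omega,\lambda)=\frac{n(1-y)y}{1-\omega+y^2/(1-y^2)}>0 .$$
Let $\bar y=y(\lambda)$ and $\delta=s/\bar y$. By (5), $\varepsilon\le\delta\le1/7$. Moreover,
$$\sqrt n\,\bar y\ge H/16. \tag{10}$$
If $q=\sqrt{m/n}$, this follows from Proposition 1 with $k=n$. Otherwise, $\bar y\ge7s\ge1/16$.

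Let $\omega\in\mathcal I=[\lambda-\delta,\lambda]\subset[3/4,1)$. Then $s/y=\operatorname{artanh}(y)/y-\omega\le2\delta$, so $y\ge\bar y/2$. The denominator of $f(\omega)$ is at most $1-\omega+\frac98y^2$. This is at most $\frac{27}8s/y\le7\delta$, and it is also at most $3/8$. On the other hand, $f(-\omega)\le ny(-\omega)/(1+\omega)\le\frac47ny(\omega)$. Hence
$$f(\omega)\ge\frac{n\bar y}{21\delta},\qquad f(-\omega)\le\frac{f(\omega)}3\qquad(\omega\in\mathcal I). \tag{11}$$

*The cost of a phase.* In the second half of a phase, $\alpha_t$ is $1$ or $0$. Since $\min f>0$, for large $w$ every odd-numbered phase ends at $\omega=\lambda$, and every even-numbered phase ends at $\omega=-\lambda$.

Consider an odd-numbered phase other than the first; the even case is symmetric. While $\alpha_t\le1/2$, equations (9) and (11) give $-\partial_\omega L_{t,w}<0$ at $\omega=-\lambda$, so the weight stays there. Once $\alpha_t>1/2$, they give $-\partial_\omega L_{t,w}\ge n\bar y/(64\delta)$ on $\mathcal I$.

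The rightward steps that meet the middle third of $\mathcal I$ have total length at least $\delta/3$. Such a step has length at least $\delta/3$ if it starts outside $\mathcal I$ or is clipped at $\lambda$. Otherwise, its length is at least $\eta n\bar y/(64\delta)$. By (2) and (10), the phase contributes at least
$$\frac1{\eta^2}\cdot\frac\delta3\min\Big\{\frac\delta3,\frac{\eta n\bar y}{64\delta}\Big\}\ge\frac1{3072}\min\Big\{\frac{\varepsilon^2}{\eta^2},\frac{\sqrt nH}{\eta}\Big\}.$$
For $T\ge4w$, there are $\lfloor T/(2w)\rfloor-1\ge T/(6w)$ complete phases after the first. This proves the bound.

*The output layer.* The negative gradient in $\vartheta$ is $nE$ times the window average of $(\varsigma_t-y_t)y_t$. In the first phase, $\omega$ and $u$ are nondecreasing from zero, so every term is nonnegative. Later, $u=\lambda$, and the average is within $O(1/w)$ of a convex combination of the values $(1-y(\pm\omega))y(\pm\omega)$, which are bounded away from zero. The projected update therefore leaves $\vartheta=E$ unchanged. ∎

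## Appendix G: Proof of Theorem 4

We verify the conditions of Proposition 3 for two reduced networks. In both, let $X=\sqrt{m-1}$, and let $E'$ have the columns $e_1$ and $(0,\mathbf 1_{m-1}^T)^T/X$. The two regimes have inputs $E'(b,\pm X)^T=(b,\pm1,\dots,\pm1)^T$, with $b\in(0,1)$ chosen below.

### 1) Case (a)

Take $E=e_1$ and $\vartheta=e_1$. The reduced weights are $\omega$ and $(u_1,u_2)$.

Let $s_*$ maximize $G''$ on $[0,\lambda]$. By Proposition 1,
$$G''(s_*)\ge\tfrac12\sqrt n\,\varepsilon^{-5/2}\ge158\sqrt n .$$
Both endpoint values are smaller. Indeed, $G''(0)=\varepsilon^{-2}$, and (4) with $Y(\lambda)^2\ge1/2$ gives $G''(\lambda)\le9\sqrt n$. Hence $G'''(s_*)=0$ and $G''''(s_*)\le0$. Set $b=s_*/\lambda$. Derivatives of $G$ below are evaluated at $s_*$.

At $p_*$, the negative gradient of $\bar L$ in $(\omega,u_1,u_2)$ is $|G'|\,(Y(s_*),b,0)$, which gives (C1). On $\mathcal M$, use the coordinate $\zeta=u_2/u_1$, so that $u_1=\lambda/\sqrt{1+\zeta^2}$. At $\omega=\lambda$, we have $\ell_\pm=G(bu_1\pm Xu_2)$. Projection preserves the ratio of the two input weights. Taylor expansion with $G'''=0$ therefore gives
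$$\Phi_\gamma(\zeta)=\frac{u_2-\gamma\,\partial_{u_2}\bar L}{u_1-\gamma\,\partial_{u_1}\bar L}=\zeta\,\frac{1-\gamma X^2G''-\frac16\gamma\lambda^2X^4G''''\zeta^2}{1+\gamma\Gamma+\gamma\Gamma'\zeta^2}+O(\zeta^5),$$
where
$$\Gamma=\frac{b|G'|}\lambda,\qquad\Gamma'=\frac{b(|G'|+s_*G'')}{2\lambda}>0 .$$
The map is odd, and (C2) holds with $A=X^2G''+\Gamma$ and $P_\gamma=\gamma/(1+\gamma\Gamma)$.

By concavity, $s_*Y'(s_*)\le1$, so $\Gamma\le\sqrt n/\lambda^2\le X^2G''/100$. The derivative $\Phi_\gamma'(0)$ thus equals $-1$ at
$$\eta_0=\frac2{X^2G''-\Gamma}<\frac{5\,\varepsilon^{5/2}}{\sqrt n\,(m-1)} .$$
At this value,
$$c_3=\frac{\eta_0\big(\Gamma'-\lambda^2X^4G''''/6\big)}{1+\eta_0\Gamma}>0,$$
which gives (C3). Condition (C4) holds because $\partial_{u_2}\ell_+=XG'\ne0$. Proposition 3 now gives the regret bound.

Near $p_*$, every drive is nonnegative, so the first unit has its state in $[0,1)$. Every target is at least $1$. Hence the negative gradient in $\vartheta$ is a nonnegative multiple of $e_1$, and a learned output layer stays at $e_1$.

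### 2) Case (b)

It suffices to treat $\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0>0$. For $\varepsilon>\varepsilon_0$, we have $H^2+m\le2m/\varepsilon_0^2$, so case (a) applies as soon as $C\ge20/\varepsilon_0^2$.

*The network.* Use two groups: the first unit, and the other $k=n-1$ units. The second group amplifies the input before it reaches the first. Set
$$b=s_0/\lambda,\qquad\vartheta_\pm=E\big(\sqrt{1-\rho^2},\pm\rho\big)^T,$$
where $\rho>0$ is chosen last. At $p_*$, the reduced equilibria are $(y_0,\pm Z)$, with $Z=\sqrt k\,Y(\lambda X/\sqrt k)\ge H/3$ by Proposition 1. Put
$$V^2=Z^2+X^2\ge(H^2+m)/9 .$$

Conjugating both matrices by $\mathrm{diag}(1,-1)$ exchanges $\ell_+$ and $\ell_-$. Hence the off-diagonal derivatives of $\bar L$ vanish at $p_*$. For $\rho>0$, increasing any diagonal entry strictly increases the prediction in both regimes. This proves (C1).

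On $\mathcal M$, write $\mathsf W=\lambda R_\phi$, $\mathsf U=\lambda R_\psi$ and $\zeta=(\phi,\psi)$, where
$$R_\phi=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$
The polar factor of a $2\times2$ matrix $M$ with positive determinant is the rotation $R$ that maximizes $\langle M,R\rangle$. The first coordinate of $\Psi(\zeta,g)$ is therefore
$$\phi-\arctan\frac{\langle g_{\mathsf W},\partial_\phi R_\phi\rangle}{2\lambda-\langle g_{\mathsf W},R_\phi\rangle}, \tag{12}$$
and the second is analogous. By the symmetry above, $\Phi_\gamma$ is odd. Its derivative at zero is $I-P_\gamma A$, where $A$ is the Hessian of $\bar L$ in $(\phi,\psi)$. The diagonal entries of $P_\gamma$ are $\gamma/[\lambda(2\lambda-\gamma\operatorname{tr}\nabla_{\mathsf W}\bar L)]$ and its analogue for $\mathsf U$. Both traces are negative, so $P_\gamma$ has the form required in (C2).

It remains to check $A\succ0$, (C3) and (C4). These conditions persist under small changes of $\rho$, with $\eta_0$ varying continuously, because the eigenvalue is simple and crosses $-1$ at nonzero speed. We may therefore check them at $\rho=0$.

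*Positivity of $A$.* Let $Z'=Y'(\lambda X/\sqrt k)\in(0,1/\varepsilon]$. To first order, the state of the second group is $\pm Z-\lambda Z'(y_0\phi+b\psi)$. Hence $\ell_\pm=G(s_\pm)$, where the drive of the first unit is
$$s_\pm=s_0\pm\lambda(Z\phi+X\psi)-Q+O(\|\zeta\|^3),$$
$$Q=\tfrac\lambda2(y_0\phi^2+b\psi^2)+\lambda^2Z'\phi\,(y_0\phi+b\psi).$$
Its discriminant shows that $Q$ is positive definite if $\lambda bZ'<2y_0$. This holds because $\lambda bZ'\le s_0/\varepsilon\le1.2y_0$. The quadratic part of $\bar L$ is
$$\tfrac12\lambda^2G''(s_0)(Z\phi+X\psi)^2+|G'(s_0)|\,Q,$$
so $A\succ0$.

*Rescaling the loss.* From here on, all implied constants are absolute. Let $\mathcal Y(s)=\varepsilon^{-1/2}Y(\varepsilon^{3/2}s)$. By (4),
$$\mathcal Y'=\frac{1-\varepsilon\mathcal Y^2}{1+\lambda\mathcal Y^2}=\frac1{\lambda(1+\lambda\mathcal Y^2)}-\frac\varepsilon\lambda. \tag{13}$$
As a function of $\mathcal Y$, the right side and its first three derivatives are bounded on $\mathbb R$. Thus the derivatives of $\mathcal Y$ of orders one to four are $O(1)$ everywhere.

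At $\tilde s=s_0\varepsilon^{-3/2}$, we have $\mathcal Y=5^{-1/2}$. Differentiating (13) shows that the first four derivatives there are, up to $O(\varepsilon)$, equal to $\frac56$, $-K_2$, $0$ and $K_4$, where
$$K_2=\frac2{\sqrt5}\Big(\frac56\Big)^3>0.51,\qquad K_4=\frac{20}{\sqrt5}\Big(\frac56\Big)^6 .$$

Let $\sigma=\varepsilon^{3/2}/V$, and write $\mathsf W=\lambda I+\sigma\tilde W$ and $\mathsf U=\lambda I+\sigma\tilde U$. For the reduced equilibrium $(y,z)$, put
$$v=\big[\tilde W(y,z)^T+\tilde U(b,\pm X)^T\big]/V .$$
The equilibrium equations become $(y,z)^T=(y_0,\pm Z)^T+\sqrt\varepsilon\,f(v)$, where
$$f_1(v)=\mathcal Y(\tilde s+v_1)-\mathcal Y(\tilde s),\qquad f_2(v)=\sqrt k\,\big[\mathcal Y(s'+v_2/\sqrt k)-\mathcal Y(s')\big],$$
and $s'=\pm\lambda X\varepsilon^{-3/2}/\sqrt k$. We have $f(0)=0$, and the first four derivatives of $f$ are $O(1)$. Substitution gives
$$v=\frac{\tilde W(y_0,\pm Z)^T+\tilde U(b,\pm X)^T}V+\frac{\sqrt\varepsilon}V\,\tilde Wf(v).$$

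This identity determines the Taylor coefficients of $v$ in $(\tilde W,\tilde U)$ degree by degree. Let $\xi=(Z\tilde W_{12}+X\tilde U_{12})/V$. Since $V\ge1$ and $y_0,b=O(\sqrt\varepsilon)$, the coefficients of $v_1$ and of $\pm\xi$ differ by $O(\sqrt\varepsilon)$ through degree four. Furthermore,
$$\frac{\ell_\pm-n/2}{\sqrt{n\varepsilon}}=-\mathcal Y(\tilde s+v_1)+\frac12\sqrt{\frac\varepsilon n}\,\mathcal Y(\tilde s+v_1)^2 .$$
Apart from its constant term, the degree-four Taylor polynomial of this function is therefore
$$\mp\tfrac56\xi+\tfrac12K_2\xi^2-\tfrac1{24}K_4\xi^4, \tag{14}$$
with an error $O(\sqrt\varepsilon)$ in each coefficient.

*Rescaling the update.* Put
$$\tilde\zeta=\zeta/\sigma,\qquad\tilde\gamma=\gamma\sqrt{n\varepsilon}/\sigma^2=\gamma\sqrt n\,V^2\varepsilon^{-5/2},\qquad\hat e=(Z,X)^T/V,$$
and restrict to $\tilde\gamma\in[0,8]$. Insert (14) into (12), using $\sigma\le\varepsilon^{3/2}$. The degree-three Taylor polynomial of $\tilde\zeta\mapsto\Phi_\gamma(\sigma\tilde\zeta)/\sigma$ is then
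$$\tilde\zeta-\frac{\tilde\gamma}2\Big(K_2\,\hat e^T\tilde\zeta-\frac{K_4}6(\hat e^T\tilde\zeta)^3\Big)\hat e, \tag{15}$$
again with an error $O(\sqrt\varepsilon)$ in each coefficient.

At $\tilde\gamma=4/K_2<7.9$, the linear part of (15) is symmetric, with eigenvalues $-1$ and $1$. Hence, for small $\varepsilon_0$, the smallest eigenvalue of the actual map is simple and equals $-1$ at some $\tilde\gamma=4/K_2+O(\sqrt\varepsilon)<8$. Its left and right eigenvectors are $\hat e+O(\sqrt\varepsilon)$. Its cubic coefficient in the rescaled coordinates is $K_4/(3K_2)+O(\sqrt\varepsilon)>0$. This proves (C3).

By (12) and the linear term of (14), the derivative of $\Psi(0,\cdot)$ in the direction $\nabla\ell_+(p_*)$ is a nonzero multiple of $\hat e+O(\sqrt\varepsilon)$. This proves (C4).

For sufficiently small $\rho>0$, all four conditions now hold, with
$$\eta_0<\frac{8\,\varepsilon^{5/2}}{\sqrt n\,V^2}\le\frac{72}\Lambda .$$
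Proposition 3 completes the proof with $C=\max\{72,\,20/\varepsilon_0^2\}$. ∎
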